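# A Short Proof of Linear Convergence for LoCoDL by Decoupling the Communication Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed learning, communication can be saved by exchanging messages rarely and by compressing them. The algorithm LoCoDL of Condat, Maranjyan and Richtárik does both, and converges linearly on smooth strongly convex problems. We give a short, self-contained proof of their theorem, with the same assumptions, Lyapunov function and rate, and including almost sure convergence. The idea is that the vector broadcast by the server cancels when a shared variable is subtracted from its local counterpart. In the resulting coordinates, a communication round splits into three elementary updates, each analyzed in one line.

## 1 Introduction

When many clients train a model through a distant server, exchanging vectors often costs more than computing them. Two remedies are common: 1) **Local Training (LT)**, in which most iterations involve no exchange, and 2) **Communication Compression (CC)**, in which the messages are cheap random approximations of vectors. Condat et al. (2025) showed with LoCoDL that the gains of LT and CC can be obtained together, with general unbiased compressors. This paper simplifies the proof of that result.

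### 1.1 Problem and Motivation

A server and $n\ge1$ clients, indexed by $i\in[n]:=\{1,\dots,n\}$, aim to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+g(x).\tag{1}$$

Only client $i$ knows $f_i$, while every client knows $g$. No similarity between the functions is required.

**Assumption 1.1** (smoothness and strong convexity). There are constants $0<\mu\le L$ such that each $\phi\in\{f_1,\dots,f_n,g\}$ has an $L$-Lipschitz gradient and $\phi-\frac\mu2\|\cdot\|^2$ is convex.

We write $x^\star$ for the unique minimizer and set $\kappa:=L/\mu$.

The difficulty in analyzing LoCoDL is that all its variables are updated with the same noisy aggregate, which is correlated with each client's own message. We look for coordinates in which this coupling is absent.

### 1.2 State of the Art

**Communication Compression.** DIANA (Mishchenko et al., 2019) obtains linear convergence by compressing differences that vanish at the solution.

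**Local Training.** Mishchenko et al. (2022) proved that randomly skipping communication yields acceleration. Their analysis of ProxSkip bounds the next value of a primal–dual Lyapunov function by the error of a plain gradient step plus a contracted dual error. RandProx (Condat & Richtárik, 2023) extends this scheme to general unbiased dual updates. There the primal correction is a fixed linear function of the dual increment, which is not how LoCoDL is defined.

**Combining LT and CC.** CompressedScaffnew (Condat et al., 2022) combines the two for one specific compressor, and LoCoDL does so for the whole class of Section 1.3. BiCoLoR (Condat et al., 2026) adds downlink compression. It is a different algorithm, with a different Lyapunov function and different constants.

The only proof of the LoCoDL theorem that we know of is the original one (Condat et al., 2025, Appendix A). It lifts (1) to a weighted product space and tracks the iterates using two orthogonal projectors.

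### 1.3 Unbiased Random Compressors

For $\omega\ge0$, a random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ belongs to $\mathbb U(\omega)$ if, for all $x$,

$$\mathbb E[\mathcal C(x)]=x,\qquad \mathbb E\|\mathcal C(x)-x\|^2\le\omega\|x\|^2.\tag{2}$$

A family $(\mathcal C_i)_{i=1}^n$ in $\mathbb U(\omega)$ has averaged variance factor $\omega_{\rm av}\ge0$ if, for all $x_1,\dots,x_n$,

$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\big(\mathcal C_i(x_i)-x_i\big)\Big\|^2\le\frac{\omega_{\rm av}}n\sum_{i=1}^n\|x_i\|^2.\tag{3}$$

One can always take $\omega_{\rm av}=\omega$, and one can take $\omega_{\rm av}=\omega/n$ for independent compressors.

### 1.4 Challenge and Contributions

*Can the exact parameter condition of LoCoDL be read directly from its updates?*

It can, once the iteration is rewritten in terms of a center, primal gaps and dual gaps. This removes the two long computations of the original proof.

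- **Primal update.** The original proof expands a convex combination with the noisy aggregate into three terms, evaluates them with the projectors, and recombines them. Here the gaps are multiplied by a scalar and the center receives zero-mean noise.
- **Dual update.** The original proof subtracts the consensus part of the messages, bounds it from below by Jensen's inequality, and splits the result orthogonally again. Here the aggregate is absent from the update, and we expand one square.

The original proof also cites a contraction lemma and a supermartingale convergence theorem. We prove the former and do not need the latter.

The algorithm, the theorem and the Lyapunov function are due to Condat et al. (2025). Our quantity $\|\mathbf z\|_Q$ equals their consensus error, which they observe to be a function of the differences $x_i-y$. The factor-2 bound in (9) also appears in their proof. The final cancellation follows the pattern of ProxSkip. Separating an average from deviations is a standard tool in distributed optimization, used for ProxSkip by Guo et al. (2023), and the smoothing and summability arguments below are classical. Our contribution is the decoupled form (13) of the round and the proof built on it.

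## 2 The Algorithm LoCoDL

### 2.1 Principle: Decoupling into a Center and Gaps

Client $i$ holds a local model $x_i$ and a dual variable $u_i$. All clients also hold a shared model $y$ and a shared dual variable $v$.

**Gaps.** A communication round adds the same multiple of the server's message to $x_i$ and to $y$. The same is true of $u_i$ and $v$. The message therefore drops out of the gaps $x_i-y$ and $u_i-v$.

**Centers.** The remaining coordinates are the centers $\frac12\big(y+\frac1n\sum_i x_i\big)$ and $\frac12\big(v+\frac1n\sum_i u_i\big)$. A round moves the first only by a multiple of the averaged compression error. The second is always zero.

### 2.2 Description of LoCoDL

**Algorithm 1** (LoCoDL; Condat et al., 2025). Fix $\gamma,\chi,\rho>0$, $p\in(0,1]$, $\omega\ge0$, and initial vectors $x_i^0,y^0,u_i^0,v^0\in\mathbb R^d$ with $\frac1n\sum_iu_i^0+v^0=0$. Let $\lambda:=\frac{p\chi}{\gamma(1+2\omega)}$. For $t=0,1,\dots$:

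1. *Local step.* Compute
$$\hat x_i^t=x_i^t-\gamma\nabla f_i(x_i^t)+\gamma u_i^t,\qquad \hat y^t=y^t-\gamma\nabla g(y^t)+\gamma v^t.$$
2. Draw $\theta^t\sim\mathrm{Bernoulli}(p)$. If $\theta^t=0$, set $(x_i^{t+1},y^{t+1},u_i^{t+1},v^{t+1})=(\hat x_i^t,\hat y^t,u_i^t,v^t)$.
3. *Communication.* If $\theta^t=1$, client $i$ sends $d_i^t=\mathcal C_i^t(\hat x_i^t-\hat y^t)$, the server returns $\bar d^t=\frac1{2n}\sum_jd_j^t$, and
$$\begin{aligned}
x_i^{t+1}&=(1-\rho)\hat x_i^t+\rho(\hat y^t+\bar d^t), &\qquad u_i^{t+1}&=u_i^t+\lambda(\bar d^t-d_i^t),\\
y^{t+1}&=\hat y^t+\rho\bar d^t, & v^{t+1}&=v^t+\lambda\bar d^t.
\end{aligned}$$

**Assumption 2.1** (compressors). For each $t$, the family $(\mathcal C_i^t)_{i=1}^n$ satisfies (2) and (3) and is independent of the past. Its members may depend on one another.

As in the original analysis, each coin $\theta^t$ is a fresh draw, independent of the past and of the compressors.

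## 3 Convergence and Complexity of LoCoDL

**Theorem 3.1** (linear convergence; Condat et al., 2025, Theorem 3.1). *Under Assumptions 1.1 and 2.1, run LoCoDL with $0<\gamma<2/L$ and*

$$2\rho-\rho^2(1+\omega_{\rm av})-\chi\ge0.\tag{4}$$

*Set $u_i^\star:=\nabla f_i(x^\star)$, $v^\star:=\nabla g(x^\star)$ and*

$$\Psi^t:=\frac1\gamma\Big(\sum_{i=1}^n\|x_i^t-x^\star\|^2+n\|y^t-x^\star\|^2\Big)+\frac{\gamma(1+2\omega)}{p^2\chi}\Big(\sum_{i=1}^n\|u_i^t-u_i^\star\|^2+n\|v^t-v^\star\|^2\Big).\tag{5}$$

*Then, for all $t\ge0$,*

$$\mathbb E[\Psi^t]\le\tau^t\Psi^0,\qquad \tau:=\max\Big((1-\gamma\mu)^2,\ (1-\gamma L)^2,\ 1-\frac{p^2\chi}{1+2\omega}\Big)<1.\tag{6}$$

*With probability one, $x_i^t\to x^\star$ and $u_i^t\to u_i^\star$ for all $i\in[n]$, $y^t\to x^\star$, and $v^t\to v^\star$.*

The complete proof is in Appendix A.

The complexity bounds of Condat et al. (2025) follow as in their paper. Let $A:=(1+\omega_{\rm av})(1+\omega)$ and choose

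$$\gamma=\frac1L,\qquad \chi=\rho=\frac1{1+\omega_{\rm av}},\qquad p=\min\big(\sqrt{A/\kappa},1\big).$$

Then $\mathbb E[\Psi^t]\le\epsilon\Psi^0$ after $\mathcal O\big((\kappa+A)\log\epsilon^{-1}\big)$ iterations. In expectation, $\mathcal O\big((\sqrt{\kappa A}+A)\log\epsilon^{-1}\big)$ of these involve communication.

Independent rand-$k$ compressors send $k$ random coordinates and have $\omega=d/k-1$. With $k=\lceil d/n\rceil$ we get $A\le2d/k$, so the expected number of reals sent by each client is

$$\mathcal O\Big(\Big(\sqrt{d\kappa}+\frac{d\sqrt\kappa}{\sqrt n}+d\Big)\log\epsilon^{-1}\Big).$$

**Remark 3.2** (a weaker condition). Appendix B shows that Theorem 3.1 remains true when (4) is relaxed to

$$2\rho-\rho^2-\chi\ \ge\ \omega_{\rm av}\max\Big(\rho^2-\frac{\chi}{1+2\omega},\,0\Big).\tag{7}$$

## 4 Conclusion

In center and gap coordinates, a round of LoCoDL rescales the primal gaps, perturbs the center, and takes an unbiased step on the dual gaps. The first effect gains $2\rho-\rho^2$, and the other two cost at most $\rho^2\omega_{\rm av}$ and $\chi$. Condition (4) says that the gain covers the costs. Whether similar coordinates shorten the analysis of BiCoLoR is left open.

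# Appendix

## A Proof of Theorem 3.1

Let $q:=\frac{p^2\chi}{1+2\omega}$. Since $q>0$ and $0<\gamma\mu\le\gamma L<2$, we have $\tau<1$. Fix $t$ and drop it from the notation. A superscript $+$ marks iteration $t+1$, and $\mathbb E_t$ is the expectation given the iterates up to time $t$.

**Coordinates.** For any $\mathbf z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$, put

$$\bar z:=\frac1{2n}\sum_iz_i,\qquad \|\mathbf z\|_Q^2:=\sum_i\|z_i\|^2-2n\|\bar z\|^2.$$

Expanding the squares gives, for every $b\in\mathbb R^d$,

$$\sum_i\|b+z_i\|^2+n\|b\|^2=2n\|b+\bar z\|^2+\|\mathbf z\|_Q^2.\tag{8}$$

By Cauchy–Schwarz, $2n\|\bar z\|^2\le\frac12\sum_i\|z_i\|^2$, so

$$\|\mathbf z\|_Q^2\le\sum_i\|z_i\|^2\le2\|\mathbf z\|_Q^2.\tag{9}$$

In particular, the quadratic form $\|\cdot\|_Q^2$ comes from an inner product $\langle\cdot,\cdot\rangle_Q$.

Define the primal gaps, the center and the dual gaps, relative to the solution, by

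$$z_i:=x_i-y,\qquad c:=y-x^\star+\bar z,\qquad h_i:=\gamma(u_i-u_i^\star)-\gamma(v-v^\star).$$

Define $\hat{\mathbf z}$ and $\hat c$ in the same way from $\hat x_i$ and $\hat y$.

The algorithm preserves $\frac1n\sum_iu_i+v=0$, because $\frac1n\sum_id_i=2\bar d$. Optimality of $x^\star$ gives $\frac1n\sum_iu_i^\star+v^\star=0$. Hence

$$\gamma(v-v^\star)+\bar h=0.\tag{10}$$

Applying (8) to each of the two brackets in (5) now yields

$$\gamma\Psi=2n\|c\|^2+\|\mathbf z\|_Q^2+\tfrac1q\|\mathbf h\|_Q^2.\tag{11}$$

**Local step.** For $\phi\in\{f_1,\dots,f_n,g\}$, the map $T_\phi:=\mathrm{Id}-\gamma\nabla\phi$ is $\sqrt\tau$-Lipschitz. Indeed, if $\phi$ is $C^2$, the Jacobian of $T_\phi$ is symmetric with spectrum in $[1-\gamma L,1-\gamma\mu]$. The general case follows by mollifying $\phi$, which preserves $\mu$ and $L$ and approximates $\nabla\phi$ pointwise.

Let $b:=T_g(y)-T_g(x^\star)=\hat y-x^\star-\gamma(v-v^\star)$. Then $b+\hat z_i-h_i=T_{f_i}(x_i)-T_{f_i}(x^\star)$. Also, $b+\frac1{2n}\sum_i(\hat z_i-h_i)=\hat c$ by (10). Sum the squared Lipschitz bounds, with weight $n$ for $g$, and apply (8) on both sides:

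$$2n\|\hat c\|^2+\|\hat{\mathbf z}-\mathbf h\|_Q^2\le\tau\big(2n\|c\|^2+\|\mathbf z\|_Q^2\big).\tag{12}$$

**Communication.** Let $e_i:=\mathcal C_i(\hat z_i)-\hat z_i$ be the compression errors. For either value of $\theta$, Algorithm 1 gives

$$\boxed{\ \mathbf z^+=(1-\theta\rho)\hat{\mathbf z},\qquad c^+=\hat c+\theta\rho\,\bar e,\qquad \mathbf h^+=\mathbf h-\theta\tfrac qp(\hat{\mathbf z}+\mathbf e).\ }\tag{13}$$

The first and third formulas come from subtracting the update of $y$ from that of $x_i$, and the update of $v$ from that of $u_i$, with $\gamma\lambda=q/p$. The second follows from the first and $y^+=\hat y+\theta\rho\bar d$.

Given the past, $\mathbf e$ has mean zero and is independent of $\theta$. By (3), (2) and (9),

$$2n\,\mathbb E_t\|\bar e\|^2\le\frac{\omega_{\rm av}}2\sum_i\|\hat z_i\|^2\le\omega_{\rm av}\|\hat{\mathbf z}\|_Q^2,\qquad
\mathbb E_t\|\mathbf e\|_Q^2\le\omega\sum_i\|\hat z_i\|^2\le2\omega\|\hat{\mathbf z}\|_Q^2.\tag{14}$$

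Square the three formulas in (13) and use $\frac qp(1+2\omega)=p\chi$:

$$\begin{aligned}
\mathbb E_t\|\mathbf z^+\|_Q^2&=\|\hat{\mathbf z}\|_Q^2-p(2\rho-\rho^2)\|\hat{\mathbf z}\|_Q^2,\\
2n\,\mathbb E_t\|c^+\|^2&\le2n\|\hat c\|^2+p\rho^2\omega_{\rm av}\|\hat{\mathbf z}\|_Q^2,\\
\tfrac1q\mathbb E_t\|\mathbf h^+\|_Q^2&\le\tfrac1q\|\mathbf h\|_Q^2-2\langle\mathbf h,\hat{\mathbf z}\rangle_Q+p\chi\|\hat{\mathbf z}\|_Q^2.
\end{aligned}\tag{15}$$

**Conclusion.** Add the three lines. Their last terms have a nonpositive sum by (4). Completing the square, then using (12), $1-q\le\tau$ and (11), we obtain

$$\gamma\,\mathbb E_t[\Psi^+]\le2n\|\hat c\|^2+\|\hat{\mathbf z}-\mathbf h\|_Q^2+\frac{1-q}q\|\mathbf h\|_Q^2\le\tau\gamma\Psi.$$

Taking expectations and iterating proves (6).

Finally, $\mathbb E\big[\sum_t\Psi^t\big]\le\Psi^0/(1-\tau)<\infty$. So, almost surely, the series converges and $\Psi^t\to0$. By (5), all the stated limits follow. $\blacksquare$

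## B Proof of Remark 3.2

Let $s:=2n\,\mathbb E_t\|\bar e\|^2$, so that $0\le s\le\omega_{\rm av}\|\hat{\mathbf z}\|_Q^2$ by (14). Keeping the negative term in the definition of $\|\mathbf e\|_Q^2$ gives

$$\mathbb E_t\|\mathbf e\|_Q^2\le2\omega\|\hat{\mathbf z}\|_Q^2-s.$$

Use this bound in the third line of (15), and the exact value $s$ in the second. The last terms of the three lines then add up to

$$p\Big[\Big(\rho^2-\frac\chi{1+2\omega}\Big)s-(2\rho-\rho^2-\chi)\|\hat{\mathbf z}\|_Q^2\Big],$$

which is nonpositive under (7). The rest of Appendix A applies unchanged. $\blacksquare$
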